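# Pre-smoothing followed by rank reduction dominates least squares in large multi-response regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank pre-smoothing (LRPS) and reduced rank regression (RRR) both multiply the least squares estimate by a data-dependent projection, and they are usually treated as competitors. This article asks what happens when both are applied. No single orthogonal projection can dominate least squares, however it is chosen. We show that the product of the two projections can, although it uses no shrinkage constant and no knowledge of the error covariance. For Gaussian errors with a bounded condition number and sufficiently many responses, we identify a sharp threshold below which the product has strictly smaller prediction risk than least squares at every coefficient matrix. For spherical errors the threshold is reached when the number of responses equals the residual degrees of freedom. In that case we also determine how many components must be retained for domination at every other aspect ratio.

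***Keywords***: low-rank approximation; minimax estimation; multi-response model; pre-smoothing; Stein phenomenon

## 1 Introduction

In genomics and environmental monitoring, the number of responses in a regression often exceeds the number of observations. Ordinary least squares (OLS) is then very variable, and it is common to project the estimate onto a low-dimensional space of responses. Reduced rank regression [1] obtains this space from the fitted values. Low-rank pre-smoothing, introduced by Tian, Gibberd, Nunes and Roy [2], obtains it from the responses themselves.

Tian et al. approximate the mean squared error of LRPS for a fixed number of responses, and report substantial empirical gains when that number is large. They also point out a distinctive feature of their method. Once the rank reaches the number of covariates, RRR coincides with OLS, whereas LRPS continues to smooth. Whether the gains can be guaranteed for every coefficient matrix is not addressed there. A short argument, given below, shows that they cannot.

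This article therefore asks whether the two projections can achieve together what neither achieves alone. We apply the RRR projection to the LRPS estimate, at the rank where it would leave OLS unchanged. The disagreement between the two subspaces then acts as a Stein shrinkage factor, and we determine when this factor is safe for every signal.

The remainder of the article is organised as follows. Section 2 defines the estimator, states the results and discusses related work. Section 3 evaluates the threshold for particular error structures, and Section 4 concludes. All proofs are in Appendix A.

## 2 Re-projected pre-smoothing in multi-response regression

We work with the model
$$Y=XB+E,$$
where $X\in\mathbb R^{n\times p}$ is fixed and of rank $p<\min(n,q)$, and $B\in\mathbb R^{p\times q}$. The rows of $E$ are independent $\mathcal N_q(0,\Sigma_e)$ vectors. The unknown matrix $\Sigma_e$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_q>0$. Put $m=n-p$ and $\tau=\mathrm{Tr}(\Sigma_e)$.

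An estimator $B^*$ is assessed by its prediction risk
$$\mathcal R(B^*)=\mathbb E\|X(B^*-B)\|_F^2 .$$
The OLS estimator $\hat B$ has constant risk $p\tau$. We say that $B^*$ *dominates OLS* if $\mathcal R(B^*)<p\tau$ for every $B$.

**Definition 1** (The re-projected LRPS estimator). Let $P$ project onto the $k$ leading eigenvectors of $Y^\top Y$, so that $\tilde B=\hat BP$ is the LRPS estimator. Let $\Pi$ be the rank-$p$ RRR projection, that is, the projection onto the row space of $\hat B$. The *re-projected LRPS estimator* is
$$\check B=\tilde B\,\Pi=\hat BP\Pi .$$

Since $\hat B\Pi=\hat B$, we have $\check B=\hat B(\Pi P\Pi)$. Thus $\check B$ shrinks OLS by the squared cosines of the principal angles between the two subspaces. For $k<p$ its rank is deficient and its risk is unbounded, so we take $p\le k<\min(n,q)$.

### 2.1 Theoretical properties of the re-projected estimator

We first explain why a second step is needed.

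**Proposition 1** (One projection is never enough). *Let $P_0$ be any orthogonal projection depending measurably on the data, with $\mathbb P(\hat BP_0\ne\hat B)>0$. For every $X$ and $\Sigma_e$ there is a $B$ with $\mathcal R(\hat BP_0)>p\tau$.*

This covers LRPS and RRR with any rule for selecting the rank. To describe the behaviour of $\check B$, let $\zeta>m\sigma_1$ be the unique solution of the first equation below, and define $\theta$ by the second:
$$m\sum_{j=1}^q\frac{\sigma_j^2}{(\zeta-m\sigma_j)^2}=1,\qquad \theta=\frac{\zeta-m\sigma_q}{\tau}.\tag{1}$$

**Theorem 1** (Sharp threshold for domination). *Fix $p\ge1$, $K\ge1$ and $\epsilon\in(0,1)$. There is a $q_0$ such that the following hold for every design, whenever $q\ge q_0$, $n\le Kq$ and $\sigma_1\le K\sigma_q$.*

*(a) If $\theta\le1-\epsilon$, then $\check B$ dominates OLS for every rank $p\le k\le(1-\epsilon)m$.*

*(b) If $\theta\ge1+\epsilon$ and $k=p$, then $\mathcal R(\check B)>p\tau$ for some $B$.*

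Part (a) is an exact inequality, with no remainder term and no restriction on the size or rank of $B$.

The threshold has a simple interpretation. A rank-one signal in the least noisy direction produces an outlying eigenvalue of $Y^\top Y$ once $\|XB\|_F^2$ exceeds $\theta\tau$; this is the usual spiked-model transition [3, 4]. Along that signal, OLS beats the zero estimator once $\|XB\|_F^2$ exceeds $\tau$. So $\theta<1$ says that every signal worth estimating is visible to the pre-smoother.

For spherical errors we can treat every aspect ratio, and ranks proportional to $q$. Given $\kappa>0$ and $0\le\beta<\min(1,\kappa)$, define $u_\beta\in(-2\sqrt\kappa,2\sqrt\kappa]$ and $g$ by
$$\int_{u_\beta}^{2\sqrt\kappa}\frac{\sqrt{4\kappa-u^2}}{2\pi(1+\kappa+u)}\,du=\beta,\qquad g(t)=\int_{-2\sqrt\kappa}^{u_\beta}\frac{\sqrt{4\kappa-u^2}}{2\pi(\kappa+t^2-tu)}\,du .$$

**Theorem 2** (Spherical errors). *Let $\Sigma_e$ be a multiple of $I_q$, let $p$ be fixed, and let $q\to\infty$ with $m/q\to\kappa$, $k\ge p$ and $k/q\to\beta$.*

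*(a) If the $p$ eigenvalues of $X^\top XBB^\top/\tau$ converge to $t_1,\dots,t_p<\infty$, then*
$$\frac{\mathcal R(\tilde B)}{\tau}\to\sum_{i=1}^p\big[1+(t_i-1)g(t_i)\big],\qquad \frac{\mathcal R(\check B)}{\tau}\to\sum_{i=1}^p\big[1-g(t_i)\{2-(1+t_i)g(t_i)\}\big].$$

*(b) Let $\Theta=\sup_{t\ge0}(1+t)g(t)$. If $\Theta<2$, then $\check B$ dominates OLS for all large $q$. If $\Theta>2$, then for all large $q$ there is a $B$ with $\mathcal R(\check B)>p\tau$.*

For $\beta=0$ we have $g(t)=\min(1,\kappa/t^2)$ and $\Theta=1+\sqrt\kappa$, so the threshold is $q=m$. As $\beta$ increases to $\min(1,\kappa)$, $\Theta$ decreases to zero. Hence when $q<m$, domination is restored by retaining more than a critical fraction of the components.

### 2.2 Relation to LRPS

Under spherical errors the second projection can only help, in any dimension.

**Proposition 2** (Re-projection improves LRPS). *If $\Sigma_e$ is a multiple of $I_q$, then for every $B$,*
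$$\mathcal R(\tilde B)=\mathcal R(\check B)+\mathbb E\|X(\tilde B-\check B)\|_F^2 .$$

The criterion used in [2] is $\mathbb E\|B^*-B\|_F^2$, which is proportional to $\mathcal R$ for orthogonal designs. For other designs, a device of Berger [5] transfers our domination results. Put $\Delta=\hat B-\check B$ and $B^\dagger=\hat B-X^\top X\Delta/\|X\|^2$, where $\|\cdot\|$ is the operator norm. Expanding the squares gives
$$\|B^\dagger-B\|_F^2-\|\hat B-B\|_F^2\le\|X\|^{-2}\big\{\|X(\check B-B)\|_F^2-\|X(\hat B-B)\|_F^2\big\}.$$
Thus $B^\dagger$ dominates OLS under the criterion of [2] whenever $\check B$ does under $\mathcal R$.

### 2.3 Other related work

Estimators designed to dominate OLS have a long history [6, 7, 8]. Those for more responses than observations include [9], under invariant loss, and the asymptotic results of [10]. These methods use explicitly calibrated shrinkage factors, and several dominate under weaker dimension conditions than ours. We do not claim that $\check B$ improves on them. Our results concern the guarantees available from pre-smoothing itself. Proposition 1 is analogous to the failure of preliminary-test estimators to be minimax [11].

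When $X$ is a single intercept column, LRPS is the linear-kernel case of the truncated spectral mean estimator of Muandet et al. [12]. Their domination theorem concerns scalar shrinkage over a class with bounded signal-to-noise ratio. Limiting losses of spectral denoisers for bounded spikes are given in [13, 14], including weighted losses in [14].

Such limits cannot establish domination, since the risk difference divided by $\tau$ vanishes for strong signals. Our main technical step controls the sign of this difference uniformly over all signals, without assuming an eigengap at rank $k$. To our knowledge, neither the product $\hat BP\Pi$ nor the threshold (1) for domination has been studied before.

### 2.4 Computational considerations

Since $\Pi=\hat B^\top(\hat B\hat B^\top)^{-1}\hat B$, no $q\times q$ matrix has to be formed. Given $\hat B$ and $\tilde B$, re-projection takes $O(p^2q)$ operations. Choosing $k=p$ removes the need for cross-validation.

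## 3 Examples

**Spherical errors.** Here $\theta=\sqrt{m/q}$. Table 1 evaluates Theorem 2(a) when there are twice as many responses as residual degrees of freedom.

| Signal strength $t$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| LRPS | 0 | 0.5 | 1 | 1.125 | 1.094 |
| Re-projected LRPS | 0 | 0.5 | 0.5 | 0.797 | 0.942 |

*Table 1: Limiting risk per signal direction relative to OLS, for $\kappa=1/2$ and $\beta=0$.*

**General errors.** From (1), $\zeta-m\sigma_1\le\{m\mathrm{Tr}(\Sigma_e^2)\}^{1/2}\le\zeta-m\sigma_q$. Consequently
$$\sqrt{m/q}\le\theta\le\sqrt\nu+\nu,\qquad \nu=m\sigma_1/\tau.\tag{2}$$
Hence $\theta<1$ whenever the effective rank satisfies
$$\frac{\mathrm{Tr}(\Sigma_e)}{\|\Sigma_e\|}>\frac{3+\sqrt5}{2}\,m .$$
This constant, the square of the golden ratio, is the best one valid for all $K$. Indeed, $\Sigma_e=\mathrm{diag}(1,\dots,1,1/K)$ gives $\theta=\sqrt\nu+(1-1/K)\nu+o(1)$.

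**Toeplitz errors.** The simulations in [2] use $(\Sigma_e)_{ij}=\rho^{|i-j|}$. Put $f=(1+\rho)/(1-\rho)$. Applying Szegő's theorem to (1), the limiting critical value of $q/m$ is $w-1/f$, where $w>f$ solves
$$(w-f)^3(w-1/f)=\{(f+1/f)w/2-1\}^2 .$$
For $\rho=0.2$, $0.5$ and $0.9$, this value is approximately $2.1$, $5.0$ and $33$.

## 4 Conclusions

Neither LRPS nor RRR can dominate least squares, but applying one after the other does so once there are sufficiently many responses. The condition is that principal components detect every signal strong enough to be worth estimating.

The results have limitations. We assume Gaussian errors, fixed $p$ and a bounded condition number, and we have not computed $q_0$ or carried out simulations. For non-spherical errors the threshold is proved necessary only at $k=p$. It would be useful to know how additional components change it when the errors contain strong common factors.

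## Appendix A Proof of theoretical results

### A.1 Canonical form and proofs of Propositions 1 and 2

Write $\Sigma=\Sigma_e$. After an orthogonal transformation of the rows,
$$Y=\begin{pmatrix}Z\\R\end{pmatrix},\qquad E=\begin{pmatrix}N\\R\end{pmatrix},\qquad Z=(X^\top X)^{1/2}\hat B=M+N,$$
where $M=(X^\top X)^{1/2}B$. The blocks $N$ and $R$ are independent, with $p$ and $m$ rows respectively.

Let $W=R^\top R$ and $G=Y^\top Y=Z^\top Z+W$. Denote the eigenvalues of $G$ by $\lambda_1\ge\lambda_2\ge\cdots$, with eigenvectors $v_l$. Put $Q=I-P$ and $S=ZZ^\top$, so that $\Pi=Z^\top S^{-1}Z$, and put $\Pi^\perp=I-\Pi$. Define
$$A=ZQZ^\top,\qquad h=\mathrm{Tr}(AS^{-1})=\|\Pi Q\|_F^2\le p,\qquad D=ZQ\Pi=AS^{-1}Z .$$
Since $ZP\Pi=Z-D$,
$$\mathcal R(\check B)-p\tau=\mathbb E\|D\|_F^2-2\,\mathbb E\langle D,N\rangle,\qquad \|D\|_F^2=\mathrm{Tr}(AS^{-1}A)\le\|A\|h .\tag{3}$$
Interlacing gives $\|A\|\le\lambda_{k+1}\le\lambda_{p+1}\le\|W\|$.

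*Proof of Proposition 1.* With $Q_0=I-P_0$, the excess loss over OLS is $\|ZQ_0\|_F^2-2\langle ZQ_0,N\rangle$. Give the rows of $M$ independent $\mathcal N_q(0,2\Sigma)$ priors. Then $\mathbb E(N\mid Y)=Z/3$, so the prior average of the excess risk is $\mathbb E\|ZQ_0\|_F^2/3>0$. ∎

*Proof of Proposition 2.* Let $O=2\Pi-I$, so that $ZO=Z$. Given $Z$, the matrices $R$ and $RO$ have the same law. Replacing $R$ by $RO$ sends $P$ to $OPO$, and hence changes the sign of $ZP\Pi^\perp$. Thus $\mathbb E(ZP\Pi^\perp\mid Z)=0$. Now take expectations in
$$\|ZP-M\|_F^2=\|ZP\Pi-M\|_F^2+\|ZP\Pi^\perp\|_F^2-2\langle M,ZP\Pi^\perp\rangle .\qquad∎$$

### A.2 Reduction to a bound on $\|A\|$

In this subsection we scale so that $\sigma_1=1$, and consider any sequence of problems with $p$ fixed and
$$q\to\infty,\qquad n\le Kq,\qquad\sigma_q\ge1/K,\qquad p\le k\le(1-\epsilon)\min(m,q).\tag{4}$$
In particular $\tau\asymp q$. The matrix $M$ is arbitrary, and the positive constants $c,C$ depend only on $p,K,\epsilon$. Let $d$ be the smallest singular value of $M$, and put $\ell=q+d^2$.

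We use two standard Gaussian bounds [15], each valid with probability at least $1-e^{-x^2/2}$:

- $\|E\|\le\sqrt\tau+\sqrt n+x$, and likewise for $R$ with $m$ in place of $n$;
- a standard Gaussian $j\times q$ matrix with $j\le q$ has least singular value at least $\sqrt q-\sqrt j-x$.

Let $s_1\ge\dots\ge s_p=s$ be the eigenvalues of $S$, and $w_i$ the corresponding right singular vectors of $Z$. Let $Q_*$ be either $Q$ or the projection onto $\mathrm{span}\{v_l:l>p\}$. Applying $Q_*$ to $Gw_i=s_iw_i+Ww_i$ gives
$$s_i|Q_*w_i|\le\|W\|\,|Q_*w_i|+|Ww_i| .$$
Two consequences follow. First,
$$\mathrm{Tr}A\le\|W\|h+\|W\Pi\|_F\sqrt h .\tag{5}$$
Second, with $\delta=2\|W\Pi\|_F/s$,
$$s\ge4\|W\|\quad\Longrightarrow\quad\|\Pi Q_*\|_F\le\delta,\quad\|ZQ_*\|_F\le\sqrt s\,\delta .\tag{6}$$
Since $\|W\Pi\|_F\le\|R\|\,\|R\Pi\|_F$ and $R$ is independent of $Z$, we also have
$$\mathbb E(\|W\Pi\|_F^4\mid Z)\le C(mq)^2 .\tag{7}$$

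**Lemma 1.** *For large $q$, $\mathbb Eh\ge c\,mq/\ell^2$.*

*Proof.* Put $v=w_p$, $R'=R(I-vv^\top)$ and $b=(I-vv^\top)Gv=R'^\top Rv$. Let $(\mu_i,u_i)$ be the eigenpairs, in decreasing order, of the compression of $G$ to $v^\perp$. Let $Q'$ project onto $\mathrm{span}\{u_i:i\ge k\}$.

From $Gu_i=\mu_iu_i+(b^\top u_i)v$ we obtain
$$(\lambda_l-\mu_i)\,u_i^\top v_l=(b^\top u_i)(v^\top v_l).$$
For $l\le k\le i$, interlacing gives $0\le\lambda_l-\mu_i\le\lambda_l$. Multiply the identity by $v^\top v_l$, sum over $l\le k$, and apply the Cauchy–Schwarz inequality. Using the identity once more gives
$$(b^\top u_i)^2|Pv|^4\le(v^\top Gv)\sum_{l\le k}(\lambda_l-\mu_i)(u_i^\top v_l)^2=(v^\top Gv)(b^\top u_i)(u_i^\top Pv).$$
Summing over $i\ge k$ and using $Q'Pv=-Q'Qv$ yields $|Pv|^4|Q'b|\le(v^\top Gv)|Qv|$. Treating the cases $|Pv|^2\le1/2$ and $|Pv|^2>1/2$ separately, we find
$$h\ge|Qv|^2\ge\min\Big\{\frac12,\ \frac{|Q'b|^2}{16(v^\top Gv)^2}\Big\}.\tag{8}$$

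Let $j_0=\lfloor(1-\epsilon/2)\min(m,q)\rfloor$. Given $Z$, the rows of $R'$ are Gaussian on $v^\perp$ with covariance at least $\sigma_qI$. The least singular value bound for its first $j_0$ rows shows that $\lambda_{j_0}(R'^\top R')\ge cq$ with probability tending to one. On this event Ky Fan's inequality gives
$$\|R'Q'\|_F^2\ge\sum_{j=k}^{j_0}\lambda_j(R'^\top R')\ge c\,mq .$$

Now condition on $(Z,R')$, which determines $Q'$. The entries of $Rv$ are then independent Gaussians with variance at least $\sigma_q$. Hence $Q'b$ is a Gaussian vector with mean square at least $\sigma_q\|R'Q'\|_F^2$. By the Paley–Zygmund inequality, $|Q'b|^2$ exceeds half its conditional mean with probability at least $1/12$.

Finally, $v^\top Gv=s+|Rv|^2\le C\ell$ with probability tending to one. The claim follows from (8), since $mq\le K\ell^2$. ∎

**Lemma 2.** *Uniformly in $M$, $\mathbb E\langle D,N\rangle=(1+o(1))\,\tau\,\mathbb Eh$.*

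*Proof.* Since $\|D\|_F^2\le p\|W\|$, both $\langle D,N\rangle$ and $\tau h$ have $L^2$ norm $O(q)$, whatever $M$ is. By Lemma 1, we may therefore discard any event whose probability is smaller than every power of $1/\ell$.

*Case 1: $d^2\le q^{7/4}$.* Let $S_0=MM^\top+\tau I$ and
$$\xi=\|S_0^{-1/2}MN^\top\|+\tau^{-1/2}\|NN^\top-\tau I\| .$$
The entries of these two normalised $p\times p$ matrices are uniformly sub-exponential. We may thus restrict to the event $\mathcal E=\{\xi\le q^{1/16},\ \|W\|\le Cq\}$.

On $\mathcal E$ we have $\|S_0^{-1/2}SS_0^{-1/2}-I\|\le2\xi/\sqrt\tau\le1/2$. Hence $\Xi=S^{-1/2}(ZN^\top-\tau I)$ satisfies $\|\Xi\|\le2\xi$, and
$$|\langle D,N\rangle-\tau h|=|\mathrm{Tr}(AS^{-1/2}\Xi)|\le2q^{1/16}\sqrt{h\,\mathrm{Tr}A}.$$
By (5), (7) and Lemma 1,
$$\mathbb E(1_{\mathcal E}\mathrm{Tr}A)\le Cq\,\mathbb Eh+C\sqrt{mq\,\mathbb Eh}\le C\ell\,\mathbb Eh .$$
The expected error on $\mathcal E$ is therefore at most $Cq^{1/16}\sqrt\ell\,\mathbb Eh\le Cq^{15/16}\mathbb Eh$.

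*Case 2: $d^2>q^{7/4}$.* We integrate by parts along a vector field chosen to disturb the eigenvectors near rank $k$ as little as possible.

*Step 1: the eigengap.* Put $\Gamma=(\lambda_k+\lambda_{k+1})/(\lambda_k-\lambda_{k+1})$. By [16, Theorem 1 and its proof], the map $Y\mapsto YP$ is smooth off a closed set of codimension two and is weakly differentiable. Its divergence is
$$k\max(n,q)+\sum_{l\le k<j\le\min(n,q)}\frac{\lambda_l+\lambda_j}{\lambda_l-\lambda_j}\ \ge\ \Gamma .$$
This map is the gradient of the convex function $\frac12\sum_{l\le k}\lambda_l$, so its Jacobian is positive semi-definite. Stein's identity, together with $\|YQ\|_F\le\|R\|_F$, then gives
$$\sigma_q\,\mathbb E\Gamma\le\mathbb E\langle YP,E\rangle=n\tau-\mathbb E\langle YQ,E\rangle\le2n\tau .$$
Since $n\le(p+1)m$, we conclude that $\mathbb E\Gamma\le Cmq$.

*Step 2: integration by parts.* Let $L=\sqrt q\,d^{1/100}=o(d)$ and $\chi=\min\{1,(L+1-\|E\|)_+\}$. The event $\{\|E\|\ge L\}$ has probability at most $e^{-L^2/8}$ and can be discarded. On the support of $\chi$ we have $s\asymp d^2$ and $s\ge4\|W\|$, so (6) applies.

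For $i,j\le p$, with $e_i$ the standard basis of $\mathbb R^p$, define
$$\Lambda=Z^\top S^{-1}e_ie_j^\top S^{-1}Z\Sigma,\qquad\Lambda'=\Lambda-\Pi^\perp\Lambda^\top,\qquad\mathcal V(Y)=Y\Lambda' .$$
Then $\|\Lambda\|\le1/s$, and the upper block of $\mathcal V$ is $Z\Lambda=e_ie_j^\top S^{-1}Z\Sigma$. Direct differentiation shows that the divergence of this block with respect to $Z$ is
$$\{\tau-\mathrm{Tr}(\Pi\Sigma)\}(S^{-1})_{ij}-(S^{-1}Z\Sigma Z^\top S^{-1})_{ij}=\tau(S^{-1})_{ij}+O(1/s).$$
The lower block has divergence $m\mathrm{Tr}\Lambda'$ with respect to $R$. Put
$$H=\langle R\Lambda',R\Sigma^{-1}\rangle-m\mathrm{Tr}\Lambda' .$$
Given $Z$, this has mean zero and variance at most $Cm/s^2$, because $\Lambda'$ has rank at most two.

The Gaussian identity $\mathbb E[f\langle\mathcal V,E\Sigma^{-1}\rangle]=\mathbb E[f\,\mathrm{div}\mathcal V+\partial_{\mathcal V}f]$, applied to $f=\chi A_{ij}$, reads
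$$\mathbb E\big[\chi A_{ij}\{(S^{-1}ZN^\top)_{ji}-\tau(S^{-1})_{ij}\}\big]=\mathbb E\big[\chi A_{ij}\{O(1/s)-H\}\big]+\mathbb E\,\partial_{\mathcal V}(\chi A_{ij}).\tag{9}$$
The left side sums over $i,j$ to $\mathbb E[\chi(\langle D,N\rangle-\tau h)]$.

By (6), $|A_{ij}|\le s\delta^2$. Hence, by (7), the first term on the right of (9) is $O(\sqrt m\,mq/d^4)$. The term containing $\partial_{\mathcal V}\chi$ is supported on the discarded event and is negligible. It remains to bound $\partial_{\mathcal V}A$.

*Step 3: the derivative.* The matrix $\Lambda'$ differs from $J=\Lambda\Pi$ by an antisymmetric matrix, and $A$ is invariant under $Y\mapsto YO$ for orthogonal $O$. Thus $\partial_{\mathcal V}A$ is the derivative $\dot A$ in the direction $\dot Y=YJ$. Here
$$J=\Pi J\Pi,\qquad\|J\|\le1/s,\qquad\|YJ\|\le2/\sqrt s,\qquad\dot G=J^\top G+GJ .$$
First-order perturbation theory gives $\dot A=F(ZQ)^\top+(ZQ)F^\top$, where
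$$F=ZJQ-\sum_{l\le k}Zv_lf_l^\top,\qquad|f_l|\le\frac{|Q\dot Gv_l|}{\lambda_l-\lambda_{k+1}} .$$
We bound the parts of $F$ using (6).

- The first term satisfies $\|ZJQ\|\le2\delta/\sqrt s$.
- For $l\le p$ we have $\lambda_l\ge s\ge4\lambda_{k+1}$. Writing $Q\dot Gv_l=Q\Pi(YJ)^\top Yv_l+GQ\Pi Jv_l$ gives $|Q\dot Gv_l|\le3\delta\sqrt{\lambda_l/s}$. Since $|Zv_l|\le\sqrt{\lambda_l}$, it follows that $|Zv_l||f_l|\le4\delta/\sqrt s$.
- For $p<l\le k$ we have $|Q\dot Gv_l|\le(\lambda_l+\lambda_{k+1})\,\delta\,|\Pi v_l|/s$, so $|f_l|\le\Gamma\delta|\Pi v_l|/s$. Moreover $\sum_{l>p}|Zv_l||\Pi v_l|\le\sqrt s\,\delta^2$. These terms therefore total at most $\Gamma\delta^3/\sqrt s$.

As $\|ZQ\|\le\sqrt s\,\delta$, we obtain $\|\dot A\|\le C(\delta^2+\Gamma\delta^4)$.

By (7), $\mathbb E\chi\delta^2\le Cmq/d^4$. On the support of $\chi$ we have $\delta\le CL^2/d^2$, so Step 1 gives
$$\mathbb E\chi\Gamma\delta^4\le C\,\frac{mq}{d^4}\,q^4d^{-3.92}\le Cq^{3/5}\,\frac{mq}{d^4},$$
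where we used $d>q^{7/8}$. By Lemma 1, the right side of (9) is $O(q^{3/5}\mathbb Eh)=o(\tau\mathbb Eh)$. ∎

**Lemma 3.** *Assume (4), and suppose that either $m/q\to0$, or $\mathbb P\{\|A\|>(2-\eta)\tau\}\to0$ for some $\eta>0$. Then $\mathcal R(\check B)<p\tau$ for all large $q$.*

*Proof.* We may take $\eta\le1/2$. Let $\pi=\mathbb P\{\|A\|>(2-\eta)\tau\}$. By (3) and $\|A\|\le\|W\|$,
$$\mathbb E\|D\|_F^2\le(2-\eta)\tau\,\mathbb Eh+Cq\sqrt\pi .$$
By Lemma 2, it suffices to show that $\sqrt\pi=o(\mathbb Eh)$. Passing to subsequences leaves three cases.

- Suppose $d^2/q\to\infty$. By (6), $\|A\|\le\tau$ unless $\|E\|^4>cqd^2$. Thus $\pi\le\exp(-c\sqrt q\,d)$, whereas $\mathbb Eh\ge c/d^4$.
- Suppose $d^2/q$ is bounded and $m/q\to0$. Then $\pi\le\mathbb P(\|W\|>3\tau/2)\le e^{-cq}$, whereas $\mathbb Eh$ is at least of order $1/q$.
- Suppose $d^2/q$ is bounded and $m/q$ is bounded away from zero. Then $\mathbb Eh$ is bounded away from zero, and $\pi\to0$ by assumption. ∎

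### A.3 The matrix $A$ in the proportional regime

Now assume $m\asymp q$ and $\sigma_1\le K\sigma_q$. Divide $Y$, and hence $M$, $N$ and $R$, by $\sqrt\tau$. Then $W$ is a sample covariance matrix with population matrix $T=m\Sigma/\tau$. Its eigenvalues $\gamma_1\ge\dots\ge\gamma_q$ are bounded and sum to $m$. Put $\Omega=T+M^\top M$, $z_0=\zeta/\tau$, and
$$\phi(z)=z+\frac zm\mathrm{Tr}\{T(z-T)^{-1}\}=z+1+\frac1m\sum_j\frac{\gamma_j^2}{z-\gamma_j}.$$
By (1), $\phi'(z_0)=0$ and $\theta=z_0-\gamma_q$. Comparing the sums in $\phi'(x)$ and $\phi'(z_0)$ term by term gives
$$\Big(\frac{z_0-\gamma_1}{x-\gamma_1}\Big)^2\le1-\phi'(x)\le\Big(\frac{\theta}{x-\gamma_q}\Big)^2\qquad(x>z_0).\tag{10}$$
For $|z|>z_0$ we have $|\phi'(z)|\le2$ and, if $z$ is not real, $\mathrm{Im}\,\phi(z)/\mathrm{Im}\,z\ge\phi'(|z|)>0$.

We also need the standard edge bound
$$\|W\|\le\phi(z_0)+o_{\mathbb P}(1).\tag{11}$$
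To see this, let $\xi\in\mathbb R^m$ and $\xi'\in\mathbb R^q$ be independent standard Gaussian vectors. The Sudakov–Fernique inequality [15] gives
$$\mathbb E\|R\|\le m^{-1/2}\,\mathbb E\max_{|v|=1}\{|\xi|\,|T^{1/2}v|+\xi'^\top T^{1/2}v\}.$$
By Cauchy–Schwarz, the maximum is at most $[z_0\{|\xi|^2+\xi'^\top T(z_0-T)^{-1}\xi'\}]^{1/2}$. Hence $\mathbb E\|R\|\le\sqrt{\phi(z_0)}$, and Gaussian concentration gives (11).

**Lemma 4.** *Fix $\eta>0$. Consider those $z$ with $z_0+\eta\le|z|\le1/\eta$ for which $z$ is at distance at least $\eta$ from the spectrum of $\Omega$, and $\lambda=\phi(z)$ is at distance at least $\eta$ from $[0,\phi(z_0)]$. Uniformly in such $z$, for any sequence $M$,*
$$I+Z(\lambda-G)^{-1}Z^\top=\frac\lambda z\{I+M(z-\Omega)^{-1}M^\top\}+o_{\mathbb P}(1).$$

*Proof.* We use [17, Theorem 1.1] in its centred case. For deterministic unit vectors $a,b$, and locally uniformly in non-real $\lambda$, it gives
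$$a^\top\{\lambda(\lambda-W)^{-1}-z(z-T)^{-1}\}b\to0\quad\text{in }L^2 .$$
Here $z$ is the unique solution of $\phi(z)=\lambda$ in the same half-plane as $\lambda$ [18].

Put $S_0=I+MM^\top$. Apply this result, conditionally on $Z$, to the rows of $S_0^{-1/2}Z$, whose norms are $O_{\mathbb P}(1)$. Concentration of Gaussian linear and quadratic forms also gives
$$Z(z-T)^{-1}Z^\top=M(z-T)^{-1}M^\top+(\lambda/z-1)I+S_0^{1/2}o_{\mathbb P}(1)S_0^{1/2}.$$
Together these yield
$$I-Z(\lambda-W)^{-1}Z^\top=\frac z\lambda\{I-M(z-T)^{-1}M^\top\}+S_0^{1/2}o_{\mathbb P}(1)S_0^{1/2}.\tag{12}$$
By (11), the normalised error has an $O_{\mathbb P}(1)$ derivative in $z$ on a neighbourhood of the stated set. Thus (12) holds uniformly on that set, including at its real points.

By the Woodbury identity, the matrix in braces has inverse $\Phi=I+M(z-\Omega)^{-1}M^\top$. Moreover,
$$\Phi M=M(z-\Omega)^{-1}(z-T),\qquad M^\top\Phi M=(z-T)(z-\Omega)^{-1}(z-T)-(z-T).$$
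Since $M^\top M\preceq\Omega$, the matrices $\Phi$, $\Phi M$ and $M^\top\Phi M$ are bounded uniformly in $M$. Hence so is $S_0^{1/2}\Phi S_0^{1/2}$. We may therefore invert (12) with an error $o_{\mathbb P}(1)$. The inverse of its left side is $I+Z(\lambda-G)^{-1}Z^\top$, again by the Woodbury identity. ∎

We now integrate in the variable $z$, following the contour method of [19]. Fix $\eta>0$. At most $p$ eigenvalues of $\Omega$ exceed $\gamma_1$. We can therefore choose $r\in[z_0+\eta,z_0+2\eta]$ at distance at least $\eta/(2p+2)$ from the spectrum of $\Omega$.

**Lemma 5.** *Let $A_r=Z\,1\{G<\phi(r)\}Z^\top$ and $\psi(x)=\phi(x)\phi'(x)/x$. Then*
$$A_r=I+M\big[I-\psi(\Omega)1\{\Omega>r\}\big]M^\top+o_{\mathbb P}(1).\tag{13}$$
*Moreover, $\|A\|\le1+\theta+2\eta+o_{\mathbb P}(1)$ for every $k\ge p$.*

*Proof.* Let $\mathcal C$ be the circle with diameter $[-r-2,r]$, on which $|z|\ge r$. The map $\phi$ sends its upper and lower halves into the corresponding half-planes. Also $\phi(-r-2)\le-1$, and by (10) $\phi(r)-\phi(z_0)$ is bounded away from zero. Thus $\phi(\mathcal C)$ winds once around $[0,\phi(r))$, and does not wind around larger real numbers.

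The bounds on $\phi'$ and $\mathrm{Im}\,\phi$ show that Lemma 4 applies on $\mathcal C$, with a smaller constant. Therefore
$$A_r=\frac1{2\pi i}\oint_{\mathcal C}\psi(z)\{I+M(z-\Omega)^{-1}M^\top\}\,dz+o_{\mathbb P}(1).$$
The function $\psi$ is analytic outside $\mathcal C$, with $\psi(z)=1+1/z+O(z^{-2})$ at infinity. Taking residues outside $\mathcal C$ gives (13).

For the second claim, we show that
$$1-\psi(x)1\{x>r\}\le\frac{\theta+2\eta}{x-\gamma_q}\qquad(x>\gamma_q).$$
For $x\le r$ this follows from $r-\gamma_q\le\theta+2\eta$. For $x>r$ it follows from $\psi(x)\ge\phi'(x)$ and (10).

Since $M^\top M\preceq\Omega-\gamma_qI$, we can write $M=M_0(\Omega-\gamma_qI)^{1/2}$ with $\|M_0\|\le1$. The deterministic part of (13) is therefore at most $(1+\theta+2\eta)I$. Finally, by (11), $\lambda_{k+1}\le\|W\|<\phi(r)$ with probability tending to one, and then $0\preceq A\preceq A_r$. ∎

### A.4 Proof of Theorem 1

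*Part (a).* Suppose there is a sequence of counterexamples with $q\to\infty$. By (2), $m<q$, so (4) holds. Pass to a subsequence on which $m/q$ converges. If the limit is zero, Lemma 3 gives a contradiction. Otherwise, Lemma 5 with $\eta=\epsilon/8$ shows that $\|A\|\le(2-\epsilon/2)\tau$ in the original scale, with probability tending to one. Lemma 3 again gives a contradiction.

*Part (b).* By (2), $\theta\ge1$ and $n\le Kq$ imply that $m\asymp q$ and that $\theta$ is bounded. We use the scaling of Section A.3. For bounded $M$ we have $ZN^\top=I+o_{\mathbb P}(1)$ and $S=I+MM^\top+o_{\mathbb P}(1)$, and the losses are uniformly integrable. Hence (3) becomes
$$\frac{\mathcal R(\check B)}\tau-p=\mathbb E\,\mathrm{Tr}\{A(I+MM^\top)^{-1}(A-2I)\}+o(1).\tag{14}$$

Let $o_j$ be unit eigenvectors of $T$, and put $x=z_0+3\eta$. For constants $\alpha\in(0,1)$ and $t_*>x$, take the rows of $M$ to be
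$$M_1=\sqrt{(1-\alpha)(x-\gamma_q)}\,o_q+\sqrt{\alpha(x-\gamma_1)}\,o_1,\qquad M_i=\sqrt{t_*}\,o_i\quad(2\le i\le p).$$
These rows lie in mutually orthogonal invariant subspaces of $T$. Thus $MM^\top$ and the deterministic part of (13) are diagonal. Call the entries of the latter $a_1,\dots,a_p$.

Since $M_1^\top(x-T)^{-1}M_1=1$, the number $x$ is an eigenvalue of $\Omega$. Its unit eigenvector $o$ is proportional to $(x-T)^{-1}M_1$, and
$$3\eta\le x-o^\top To=(M_1^\top o)^2=\frac1{M_1^\top(x-T)^{-2}M_1}\le\frac{x-\gamma_1}\alpha .$$
By interlacing, the eigenvalues of $\Omega$ above $r$ are exactly $x$ and $\gamma_i+t_*$ for $2\le i\le p$.

By (10) and (13), $S-A_r=Z\,1\{G\ge\phi(r)\}Z^\top$ is nonsingular with probability tending to one. So $G$ has at least $p$ eigenvalues in $[\phi(r),\infty)$. It has at most $p$ by (11). Since $k=p$, it follows that $A=A_r$ with probability tending to one.

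The first inequality in (10) gives $\phi'(x)\le6\eta/(x-\gamma_1)$. Also $\phi(x)/x\le1+\sqrt{q/m}$, by Cauchy–Schwarz and (1). Hence
$$a_1=1+|M_1|^2-\psi(x)(M_1^\top o)^2\ge1+(1-\alpha)\theta-C\eta/\alpha .$$
Choosing first $\alpha$ and then $\eta$ small makes $a_1\ge2+\epsilon/2$. Since $a_i(a_i-2)\ge-1$ for every $i$, the right side of (14) is at least
$$\frac{\epsilon}{1+\theta+3\eta}-\frac{p-1}{1+t_*}+o(1).$$
For a sufficiently large fixed $t_*$, this is positive for all large $q$. ∎

### A.5 Proof of Theorem 2

We use the scaling of Section A.3, in which $T=(m/q)I$. Rotate the rows of $Z$ so that $MM^\top$ is diagonal. Along a subsequence, its entries converge to limits $t_i\in[0,\infty]$.

Put $y=z-\kappa$, so that in the limit $\lambda=1+\kappa+y+\kappa/y$. On a disc in the upper half-plane, Lemma 4 gives
$$Z(\lambda-G)^{-1}Z^\top\to\mathrm{diag}\Big(\frac{1+t_i}{y-t_i}\Big)$$
in probability, where an entry is read as $-1$ if $t_i=\infty$.

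The left side is the Stieltjes transform of the matrix measure $\sum_lZv_lv_l^\top Z^\top\delta_{\lambda_l}$. By the continuity theorem for Nevanlinna functions, this measure converges vaguely, in probability, to a diagonal limit. Entries with $t_i=\infty$ have limit zero.

For finite $t$, write $u=\lambda-1-\kappa$. The function $1/(y-t)$ is then the transform of the familiar spiked spectral measure (compare [20]), with density
$$\frac{\sqrt{4\kappa-u^2}}{2\pi(\kappa+t^2-tu)},\qquad|u|<2\sqrt\kappa .$$
When $t>\sqrt\kappa$ there is also an atom of mass $1-\kappa/t^2$ at $u=t+\kappa/t>2\sqrt\kappa$. This follows from Stieltjes inversion, since $|y|^2=\kappa$ and $\mathrm{Re}\,y=u/2$ on the interval.

Interlacing, the Marchenko–Pastur law and (11) give $\lambda_{k+1}\to1+\kappa+u_\beta$ in probability. The limiting measure has no atom at this point. Since $A$ is the mass of $[0,\lambda_{k+1}]$,
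$$A\to\mathrm{diag}\{(1+t_i)g(t_i)\}\quad\text{in probability},\tag{15}$$
with zero entries where $t_i=\infty$.

For part (a), substituting (15) into (14) gives the limit for $\check B$. By Proposition 2, the limit for $\tilde B$ is obtained by adding the limit of
$$\mathbb E\|ZQ\Pi^\perp\|_F^2=\mathbb E\{\mathrm{Tr}A-\mathrm{Tr}(AS^{-1}A)\},$$
which is $\sum_i(1+t_i)g(t_i)\{1-g(t_i)\}$.

For part (b), condition (4) holds with suitable $K$ and $\epsilon$. If $\Theta<2$, then (15) and Lemma 3 rule out any sequence of counterexamples. If $\Theta>2$, choose $t$ with $(1+t)g(t)>2$ and take $t_1=\dots=t_p=t$. By part (a), $\mathcal R(\check B)/\tau$ then converges to a limit greater than $p$. ∎
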